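\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\floatstyle{ruled}
\newfloat{procedure}{ht}{lop}
\floatname{procedure}{Procedure}

\title{Learning Overcomplete Dictionaries in Subquadratic Time\\ from $O(r\log r)$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an incoherent dictionary with $r$ elements in dimension $d$ from $n$ combinations, each supported on $s$ random elements. We give a clustering algorithm that estimates every element from $O(r\log r)$ samples, for $s$ up to order $\sqrt d/\log r$. For $s\le d^{1/2-\epsilon}$ it runs in time $r^{2-\Omega(\epsilon)}$ times a fixed polynomial in $d$. The exponent of $r$ is $1.86$ for $s\le d^{1/4}$ and $1.62$ for $s=d^{o(1)}$. The sample and time bounds hold even when the non-zero values are chosen by an adversary who has seen the dictionary and all the supports. The error is $O(s/\sqrt d+\sqrt{r\log n/n})$. The first term is unavoidable in this generality, and it is absent when the values are independent and centered.
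\end{abstract}

\section{Introduction}

In dictionary learning one observes a matrix
\[
Y=AX,\qquad A\in\R^{d\times r},\quad X\in\R^{r\times n},
\]
where every column of $X$ has $s$ non-zero entries, and one wants the columns of $A$. The overcomplete case, in which $r$ may be far larger than $d$, is the one of most interest.

Agarwal, Anandkumar and Netrapalli~\cite{AAN} showed that an incoherent dictionary can be estimated from $O(r\log r)$ samples by clustering a graph of pairwise correlations. Their main theorem assumes random supports, independent centered values and $s\lesssim\min\{d^{1/4},r^{1/4}\}$. Its error bound is of order
\begin{equation}\label{eq:old}
(s/d)^{1/4}+s^2/\sqrt r+(r\log n/n)^{1/4}.
\end{equation}
Later algorithms tolerate larger $s$, but use more samples and more time. All the guarantees we know of for this problem have a running time at least quadratic in $r$. In this paper we keep the sample size at $O(r\log r)$ and bring the dependence of the time on $r$ below quadratic. We also enlarge the range of $s$, reduce the error, and make no distributional assumption on the values.

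\subsection{Summary of Results}

In this summary the incoherence parameters and the dynamic range of the values are treated as constants. Theorem~\ref{thm:main} gives the following guarantees for one algorithm.
\begin{itemize}
\item \emph{Time.} In the range $s\le d^{1/4}$ of~\cite{AAN}, the time is $O(r^{1.86}d^{1/2}+r^{1.15}d^{7/4})$. For $r\ge d^4$ this is less than the number of pairs of samples. The exponent of $r$ remains below $2$ whenever $s\le d^{1/2-\epsilon}$.
\item \emph{Samples and sparsity.} For every $s\le c\sqrt d/\log r$, and at any level of overcompleteness, $O(r\log r)$ samples suffice to estimate all elements to small constant error. The time is a polynomial of fixed degree throughout this range.
\item \emph{Accuracy.} In the model of~\cite{AAN} the error is $O(\sqrt{r\log n/n})$, in place of~\eqref{eq:old}. If the values are an arbitrary function of the dictionary and of all $n$ supports, the error grows by $O(s/\sqrt d)$ and nothing else changes.
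\end{itemize}
Theorem~\ref{thm:lower} shows that the term $s/\sqrt d$ is necessary for arbitrary values. Consequently our range of $s$ is optimal in that model, up to a logarithmic factor, for the task of estimating every element.

\subsection{Related Works}

\paragraph{Dictionary Learning:}
The closest results are those of~\cite{AAN}, of Arora, Ge and Moitra~\cite{AGM}, and of Arora, Ge, Ma and Moitra~\cite{AGMM}. The table compares them at constant accuracy, omitting factors $r^{o(1)}$.
\begin{center}\small
\begin{tabular}{lllll}
\hline
 & values & sparsity & samples $n$ & time\\
\hline
\cite{AAN} & independent & $\min\{d^{1/4},r^{1/4}\}$ & $r$ & at least $r^2d$\\
\cite[Thm.~1.4]{AGM} & independent & $\min\{d^{1/2},r^{2/5}\}$ & $r^2/s^2+rs^2$ & $n^2d$\\
\cite[Thm.~1.6]{AGM} & i.i.d.\ columns & $\min\{d^{1/4},r^{1/4}\}$ & $(r^2+rd^{3/2})/s^2$ & $n^2d+r^2n$\\
\cite{AGMM}, $r=O(d)$ & pairwise indep. & $d^{1/2}$ & $rs$ & $r^2d^2s$\\
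this paper & adversarial & $d^{1/2}$ & $r$ & $r^2d+rs^3d$\\
this paper & adversarial & $d^{1/4}$ & $r$ & $r^{1.86}d^{1/2}+r^{1.15}d^{7/4}$\\
\hline
\end{tabular}
\end{center}
The results of~\cite{AGM,AGMM} allow mildly non-uniform supports, which ours do not. Those of~\cite{AGM} need no bound on $\|A\|$, and there $r^{2/5}$ can be raised to $r^{1/2-\epsilon}$ with $r^{O(1/\epsilon)}$ samples. Their Theorem~1.6 permits dependent values and has error $O(s/d^{1/4})$.

Under distributional assumptions on the values, sparsity beyond $\sqrt d$ is reached by sum-of-squares methods~\cite{BKS,MSS} and by reweighted moments~\cite{AV,NW}, at a larger cost in samples and time. We do not improve on the sparsity of those methods. Awasthi and Vijayaraghavan~\cite{AV} also study a model complementary to ours, with largely arbitrary supports and random values. Local refinement by alternating minimization is analyzed in~\cite{AAJN,AGMM}. Christie et al.~\cite{IAR} analyze an inexpensive iteration for orthonormal dictionaries. Bhaskara and Tai~\cite{BT} compute approximate factorizations with no generative model, but do not identify $A$.

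\paragraph{Finding Correlated Pairs:}
Valiant~\cite{Val} showed that tensoring, random aggregation and fast matrix multiplication find outlying inner products in subquadratic time. Karppa, Kaski and Kohonen~\cite{KKK} sharpened the method. Procedure~\ref{proc:graph} is a version of it, and the exponents we obtain have the form found in those papers. Our part is to prove that the method applies for arbitrary values, and that the remaining work can be done in time almost linear in $r$.

\paragraph{Overlapping Communities and Robust Estimation:}
The correlation graph and the singular vector step come from~\cite{AAN,AGM}, and averaging with estimated signs comes from~\cite{AGM}. Restricting a clique search to forward neighborhoods in a degeneracy ordering is used by Eppstein, L\"offler and Strash~\cite{ELS}. Recovering a community from the votes of a few of its members appears in~\cite{AGSS,BBBCT}. Our filter borrows from list-decodable mean estimation~\cite{DKKLT} the idea of scoring points by their projections on a top eigenspace.

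\subsection{Overview of Techniques}

\paragraph{The errors in the graph are sparse:}
The analyses in~\cite{AAN,AGM} show that every edge of the correlation graph comes from a shared element. This can fail in our setting, because the values can be chosen to align two samples with disjoint supports. We prove instead that every set $U$ of samples contains at most $s|U|$ pairs whose inner product is noticeably distorted. The proof uses the randomness of the supports to replace the worst-case values by random signs, first on one side of the inner product and then on the other. This bound is also what makes fast construction of the graph possible.

\paragraph{Local clustering:}
The distorted pairs may all touch one cluster, so a neighborhood in the graph can be very large. Forward neighborhoods in a degeneracy ordering are always small, and each cluster lies almost entirely in one of them, where it has density $\Omega(1/s)$. A spectral filter raises the density to $\Omega(1/\log^2n)$. A vote among $O(\log\log n)$ random members then isolates the cluster.

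\paragraph{Uniformity over subsets:}
The sets seen by the filter depend on the values, so we need estimates for all sets of samples at once. We obtain them from Talagrand's two-point inequality. After deleting $O(\log n)$ coefficients per sample on average, every set of samples obeys the same upper bounds as a typical one.

\section{Method and Guarantees}

\paragraph{Notation:}
The columns of $A,X,Y$ are $a_i,x_l,y_l$, and $S_l$ is the support of $x_l$. A set used as a subscript selects columns of a matrix or entries of a vector. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or spectral, Frobenius and nuclear norms. The \emph{cluster} of element $i$ is $\Cc_i=\{l:i\in S_l\}$. We put
\[
\ell=\log n,\qquad L=ns/r,\qquad \gamma=1/1000,
\]
so that $L$ is the expected size of a cluster. The distance $\dist(A,A')$ is the minimum of $\max_i\|a_i-a_i'\|$ over signed permutations of the columns of $A'$. The letter $C$ denotes absolute constants that may change between occurrences.

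\subsection{Clustering procedure and its analysis}

\subsubsection{Algorithm}

Algorithm~\ref{alg:main} is given $r$, $s$ and the parameters $m,M,\eta,c_0$ of the assumptions below. It first divides $Y$ by $m$, so we describe it for $m=1$. In the \emph{correlation graph} $G$ on $[n]$, two samples $j,k$ are adjacent when $|\ip{y_j}{y_k}|\ge1/2$. Each sample is adjacent to itself. We set
\[
\tau_0=C_1M^2\eta\ell,\qquad K=\ell^2/c_0,\qquad t=\lceil\log_2(2K/\gamma)\rceil,\qquad N=\lceil20\ell(2K)^t\rceil,
\]
where $C_1$ is the absolute constant of Proposition~\ref{prop:sparse}. Note that $N=\exp(O((\log\log n)^2))=n^{o(1)}$.

\begin{algorithm}[ht]
\caption{LocalDictionaryLearn$(Y)$}\label{alg:main}
\begin{enumerate}
\item Construct $G$, either directly or by Procedure~\ref{proc:graph}.
\item Order the samples by repeatedly deleting one of minimum degree. Let $U_j$ consist of $j$ and its later neighbors.
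\item Make each $j$ an \emph{anchor} independently with probability $\min\{1,10\ell/(\gamma L)\}$. For each anchor $j$ and each set $W$ produced by Filter$(U_j)$, run Vote$(W)$ independently $N$ times.
\item Go through the accepted sets. Keep a set if it shares fewer than $0.4L$ samples with each set kept earlier.
\item For each kept set $Q$, let $\widehat\Cc$ be the set of all samples adjacent to more than half of $Q$. Let $u$ be a top left singular vector of $Y_{\widehat\Cc}$, and let $p=\sum_{l\in\widehat\Cc}\sign(\ip{u}{y_l})\,y_l$. Output $p/\|p\|$ as a column of $\widehat A$.
\end{enumerate}
\end{algorithm}

\begin{procedure}
\caption{Filter$(U)$}\label{proc:filter}
Set $U'=U$. While $|U'|\ge L/2$, perform the following round.
\begin{enumerate}
\item Let $P$ project onto the span of the eigenvectors of $Y_{U'}Y_{U'}^\top$ with eigenvalue at least $L/100$.
\item Remove from $U'$ the $\lceil|U'|/2\rceil$ samples $k$ with the smallest $\|Py_k\|$.
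\item For each removed $k$, produce the set $W=\{l\in U:|\ip{Py_k}{y_l}|\ge1/4\}$.
\end{enumerate}
\end{procedure}

\begin{procedure}
\caption{Vote$(W)$}\label{proc:vote}
If $W$ is non-empty, draw $t$ independent uniform members of $W$. Let $Q$ be the set of members of $W$ adjacent to more than half of the draws. Accept $Q$ if $0.9L\le|Q|\le1.1L$ and $Q$ contains at most $20\gamma L^2$ ordered non-adjacent pairs.
\end{procedure}

\begin{procedure}
\caption{FastGraph$(Y,g)$, for an integer block size $g\ge1$}\label{proc:graph}
\begin{enumerate}
\item Set $q=\lceil\log(10g)/\log(1/(8\tau_0))\rceil$, $\tau=(10g)^{-1/q}/8$ and $d'=\lceil CM^4s^2\ell/\tau^2\rceil$. Compute $\bar y_l=\Pi y_l$, where $\Pi\in\R^{d'\times d}$ has independent centered Gaussian entries of variance $1/d'$.
\item Split $[n]$ into $\lceil n/g\rceil$ blocks of size at most $g$. Draw independent uniform signs $\sigma_j,\sigma'_k$. With one matrix product compute, for all blocks $I,I'$,
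\[
H_{I,I'}=\Big\langle\sum_{j\in I}\sigma_j\bar y_j^{\otimes q},\ \sum_{k\in I'}\sigma'_k\bar y_k^{\otimes q}\Big\rangle .
\]
\item Do step 2 a total of $\lceil C\ell\rceil$ times, with the same blocks and fresh signs. Flag $(I,I')$ if $|H_{I,I'}|\ge4^{-q}$ in at least one eighth of the repetitions. Test every pair in a flagged $I\times I'$ by computing $\ip{y_j}{y_k}$.
\end{enumerate}
\end{procedure}

\subsubsection{Assumptions and Main Result}

\paragraph{Assumptions:}
\begin{enumerate}
\item[(A1)] \textbf{Normalization:} $\|a_i\|=1$ for all $i$.
\item[(A2)] \textbf{Incoherence:} $|\ip{a_i}{a_j}|\le\mu_0/\sqrt d$ for $i\ne j$.
\item[(A3)] \textbf{Spectral norm:} $\|A\|\le\mu_1\sqrt{r/d}$.
\item[(A4)] \textbf{Coefficients:} $S_1,\dots,S_n$ are independent uniform $s$-subsets of $[r]$. The non-zero entries of $X$ have magnitude in $[m,M]$, where $m>0$. They may depend in any way on $A$, on all the supports and on one another, but not on the random choices of the algorithm.
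\item[(A5)] \textbf{Sparsity:} With $\mu=\max\{\mu_0,\mu_1\}$ and $\eta=\mu s/\sqrt d$, we have $\eta\log n\le c_0$.
\item[(A6)] \textbf{Sample size:} $n\ge3$ and $n\ge c_0^{-1}r\log n$.
\end{enumerate}
Here $c_0>0$ is a sufficiently small constant depending only on $M/m$. Conditions (A1)--(A3) are those of~\cite{AAN}. We state running times in the following regime.
\begin{enumerate}
\item[(B1)] As $d\to\infty$, the ratio $M/m$ is fixed, $\mu=d^{o(1)}$, $d\le r\le d^{O(1)}$ and $n=r^{1+o(1)}$.
\end{enumerate}
Time counts arithmetic operations, with cubic cost for a symmetric eigendecomposition.

\paragraph{Main Result:}

\begin{theorem}[Recovery and running time]\label{thm:main}
Assume (A1)--(A6). With probability at least $1-n^{-3}$, Algorithm~\ref{alg:main} returns exactly $r$ vectors in time polynomial in $n$ and $d$, and the following hold.
\begin{enumerate}
\item[(i)] The error satisfies
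\[
\dist(\widehat A,A)\le C\,\frac Mm\left(\frac{\mu s}{\sqrt d}+\sqrt{\frac{r\log n}{n}}\right).
\]
\item[(ii)] If the non-zero entries of $X$ are independent and centered given the supports, the term $\mu s/\sqrt d$ can be omitted.
\item[(iii)] Under (B1), the time is at most $r^{o(1)}(r^2d+rs^3d)$ when $G$ is constructed directly. If $s\le d^{\theta/2}$ for a fixed $\theta\in(0,1)$, then with Procedure~\ref{proc:graph} and a suitable $g$ it is at most
\[
r^{o(1)}\left(r^{\psi}s^2+r^{3-\psi}s^2d+rs^3d\right),\qquad \psi=\frac{2}{1+0.16(1-\theta)}<2 .
\]
If $s=d^{o(1)}$, another choice of $g$ gives time $O(r^{1.62}d)$.
\end{enumerate}
\end{theorem}

\paragraph{Remark:}
The exponents in (iii) do not depend on the constant in $r\le d^{O(1)}$. The case $\theta=1/2$ has $\psi<1.852$ and gives the bound quoted in the introduction. The next result shows that the first term in (i) is needed. It applies even when the samples are i.i.d.\ and each non-zero entry is, on its own, a uniform sign.

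\begin{theorem}[Lower bound]\label{thm:lower}
Let $s$ be even, $2\le s\le r$, $r\ge d$ and $(\mu_0+1)/\sqrt d\le1/2$. Suppose some $d\times r$ dictionary with zero last row satisfies (A1)--(A3). Then there are dictionaries $A^+,A^-$ satisfying (A1)--(A3) with parameters $\mu_0+1,\mu_1+1$, and a symmetric distribution on $x\in\{0,\pm1\}^r$ with uniform support of size $s$, such that $A^+x=A^-x$ always and
\[
\dist(A^+,A^-)\ge\min\{1,s/\sqrt d\}.
\]
Hence, for every $n$, every estimator has error at least $\frac12\min\{1,s/\sqrt d\}$ with probability at least $1/2$ on one of the two dictionaries.
\end{theorem}

\subsection{Post-processing for binary coefficients}

For independent signs, \cite{AAN} prove exact recovery when $s\lesssim\min\{d^{1/5},r^{1/6}\}$. With our smaller error, rounding is enough in a wider range.

\begin{corollary}[Exact recovery]\label{cor:exact}
Assume (A1)--(A6) with $m=M=1$. Suppose that $s^3\le cd/\mu^2$ and $n\ge c^{-1}rs\log n$ for a small absolute constant $c$. Let $\widehat X$ be $\widehat A^\top Y$ rounded to the nearest integers. With probability at least $1-n^{-3}$, $\widehat X$ equals $X$ up to a signed permutation of the rows. If moreover $X$ has rank $r$, then $Y\widehat X^\top(\widehat X\widehat X^\top)^{-1}$ equals $A$ up to a signed permutation of the columns.
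\end{corollary}

\section{Proofs of main results}

We take $m=1$ from now on. Since $\|A\|^2\ge\max\{1,r/d\}$, we have $\mu\ge1$, and the assumptions give
\begin{equation}\label{eq:basic}
\eta\ell\le c_0,\qquad s\ell\le c_0L,\qquad s^2/r\le\eta^2,\qquad s^2\le d,\qquad \|A\|\le\eta\sqrt r/s .
\end{equation}
By (A1) and (A2), every $z\in\R^r$ satisfies
\begin{equation}\label{eq:gersh}
\big|\,\|Az\|^2-\|z\|^2\big|\le(\eta/s)\|z\|_1^2 .
\end{equation}
In particular $\|Az\|^2\le2\|z\|^2$ when $z$ is $s$-sparse. We use without comment that $c_0$ is small compared with absolute constants and fixed powers of $1/M$. This also makes $n$ and $L$ large.

\subsection{Correlation graph properties}

The next three statements describe events that depend only on the supports. They are proved in the appendix. A \emph{filling} is a matrix $Z\in[-1,1]^{r\times n}$ whose column $z_l$ vanishes outside $S_l$ for each $l$. Thus $X/M$ is a filling, and it remains one when entries are set to zero.

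\begin{lemma}[All sets of samples]\label{lem:uniform}
With probability at least $1-n^{-10}$, the following holds for every non-empty $W\subseteq[n]$, where $w=|W|$. There are sets $T_l\subseteq S_l$, $l\in W$, with $\sum_l|T_l|\le20w\ell$, such that the sets $S_l'=S_l\setminus T_l$ satisfy
\begin{align}
\sum_{l\in W}\|A_{S_l'}^\top v\|_1&\le C\big(\eta w+\sqrt{ws\ell}\big)\|v\|\quad\text{for all }v\in\R^d,\label{eq:l1}\\
\sum_{j,l\in W}|S_j'\cap S_l'|&\le C(sw+\eta^2w^2).\label{eq:coll}
\end{align}
Moreover, for every filling $Z$ and every orthogonal projection $P$ of rank $k$,
\begin{equation}\label{eq:proj}
\|PAZ_W\|_F^2\le C\big(k(s\ell+w\eta^2/s)+w\ell\big),
\end{equation}
and in particular
\begin{equation}\label{eq:op}
\|AZ_W\|^2\le C\ell(s+w).
\end{equation}
\end{lemma}

When an element $i$ is fixed we write $\breve y_l=y_l-x_{il}a_i$. We let $\breve Y$ be the matrix with columns $\breve y_l$, $l\in\Cc_i$.

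\begin{lemma}[Clusters]\label{lem:clusters}
With probability at least $1-n^{-5}$, the following hold for all $i,j,k$.
\begin{enumerate}
\item[(a)] $0.99L\le|\Cc_i|\le1.01L$.
\item[(b)] At most $\gamma L$ samples $l\in\Cc_i\setminus\{k\}$ have $S_l\cap S_k\not\subseteq\{i\}$.
\item[(c)] If $T\subseteq S_j\cup S_k$ and $|T|\le400\ell$, at most $\gamma L$ samples $l$ have $|S_l\cap T|\ge2$.
\item[(d)] For every choice of values, $\|\breve Y\|^2\le CM^2\min\{s\ell+\eta^2L,\ s+\ell+\eta L\}$.
\end{enumerate}
\end{lemma}

Call a pair $\{j,k\}$ of distinct samples \emph{distorted} if $|\ip{y_j}{y_k}-\ip{x_j}{x_k}|>\tau_0$.

\begin{proposition}[Distorted pairs are sparse]\label{prop:sparse}
There is an absolute constant $C_1$ for which the following holds with probability at least $1-n^{-5}$. For every choice of values, every $U\subseteq[n]$ contains at most $s|U|$ distorted pairs.
\end{proposition}

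Until the end of Section~\ref{sec:mainproof} we assume these three events and fix the values. We have $\tau_0<1/8$. So a pair that is not distorted is non-adjacent if its supports are disjoint, and adjacent if they share exactly one element.

\begin{lemma}[Structure of the graph]\label{lem:graph}
\begin{enumerate}
\item[(a)] Every $U\subseteq[n]$ contains at most $sL|U|$ pairs of distinct samples with $|\ip{y_j}{y_k}|>\tau_0$. Hence $|U_j|\le3sL$ for all $j$.
\item[(b)] For each $i$ there is a set $B_i$, with $|B_i|\le5s/\gamma\le\gamma L$, such that the following holds for all $k\notin B_i$. If $k\in\Cc_i$, it is non-adjacent to at most $2\gamma L$ members of $\Cc_i$. If $k\notin\Cc_i$, it is adjacent to at most $2\gamma L$ of them.
\item[(c)] $|\Cc_i\cap\Cc_{i'}|\le2\gamma L$ for $i\ne i'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Such a pair is distorted or has intersecting supports, so there are at most $(s+0.505sL)|U|$ of them. Thus every induced subgraph has a vertex with at most $2sL$ other neighbors.

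(b) Let $B_i$ consist of the samples that form distorted pairs with more than $\gamma L$ members of $\Cc_i$. Proposition~\ref{prop:sparse} for $B_i\cup\Cc_i$ gives $|B_i|\gamma L/2\le s(|B_i|+1.01L)$. As $s\le\gamma L/4$, this bounds $|B_i|$. The claim now follows from Lemma~\ref{lem:clusters}(b).

(c) Apply Lemma~\ref{lem:clusters}(b) to any $k\in\Cc_{i'}$.
\end{proof}

\subsection{Correctness of Procedures~\ref{proc:filter} and~\ref{proc:vote}}

We first show that the filter concentrates any cluster that is mostly present in its input.

\begin{proposition}[Filter]\label{prop:filter}
Suppose $|U|\le3sL$ and $|\Cc_i\setminus U|\le4\gamma L$. Then Filter$(U)$ produces a set $W$ with $|\Cc_i\setminus W|\le5\gamma L$ and $|W|\le KL$.
\end{proposition}

\begin{proof}
Let $h=\min\{s,\ell\}$. Lemma~\ref{lem:clusters}(d) and~\eqref{eq:basic} give
\begin{equation}\label{eq:small}
h\|\breve Y\|^2\le CM^2(2s\ell+\eta\ell L)\le CM^2c_0L .
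\end{equation}

\emph{Removed samples have short projections.} Consider a round in which $P$ has rank $k$. Then $\|PY_{U'}\|_F^2\ge kL/100$, while~\eqref{eq:proj} gives
\[
\|PY_{U'}\|_F^2\le CM^2k(s\ell+3\eta^2L)+CM^2\ell|U'|\le kL/200+CM^2\ell|U'| .
\]
Hence $\|PY_{U'}\|_F^2\le CM^2\ell|U'|$. The squared projection of a removed sample is at most twice the average, so it is at most $CM^2\ell$. It is also at most $2M^2s$ by~\eqref{eq:gersh}. It is therefore at most $CM^2h$.

\emph{Some removed sample sees $a_i$.} The number of rounds is $R\le1+\log_2(6s)\le Ch$. Initially $|U'\cap\Cc_i|\ge0.98L$. The rounds that start with $|U'\cap\Cc_i|\ge L/2$ thus remove at least $0.4L$ members of $\Cc_i$ in total. Fix one of them that removes at least $0.4L/R$, and let $I=U'\cap\Cc_i$ at its start.

We have $Y_I=a_ix^\top+\breve Y_I$ for a vector $x$ with $\|x\|^2\ge L/2$. By the definition of $P$, $\|Y_I-PY_I\|\le\sqrt L/10$. By~\eqref{eq:small}, $\|\breve Y\|\le\sqrt L/10$. It follows that $\|a_i-Pa_i\|^2\le0.08$, that is, $\ip{a_i}{Pa_i}\ge0.92$.

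At most $7\|\breve Y\|^2$ samples $k\in\Cc_i$ have $|\ip{\breve y_k}{Pa_i}|>0.4$. By~\eqref{eq:small} this number is less than $0.4L/R$. So for some $k\in\Cc_i$ removed in this round, the vector $v=Py_k$ satisfies
\[
|\ip v{a_i}|\ge1/2,\qquad \|v\|^2\le CM^2h .
\]
Let $W$ be the set produced for this $k$.

\emph{The set $W$ contains most of $\Cc_i$.} If $l\in(\Cc_i\cap U)\setminus W$, then $|\ip v{\breve y_l}|>1/4$. The number of such $l$ is at most $16\|v\|^2\|\breve Y\|^2\le CM^4c_0L\le\gamma L$.

\emph{The set $W$ is small.} Put $w=|W|$. If $s\le\ell^2$ then $w\le3sL\le KL$. Suppose $s>\ell^2$, and take the sets $T_l$ that Lemma~\ref{lem:uniform} gives for $W$. Each element lies in at most $1.01L$ of them, and their total size is at most $20w\ell$. Applying~\eqref{eq:gersh} to the suitably signed vector of multiplicities gives
\[
\sum_{l\in W}\|A_{T_l}^\top v\|_1\le C\|v\|\big(\sqrt{wL\ell}+w\ell\sqrt{\eta/s}\big).
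\]
Add~\eqref{eq:l1}, and use $\|v\|\le CM\sqrt\ell$ and $\ell<\sqrt s$. This yields
\[
\frac w4\le\sum_{l\in W}|\ip v{y_l}|\le CM^2\big(w\sqrt{\eta\ell}+\ell\sqrt{wL}\big).
\]
Since $\eta\ell\le c_0$, we conclude that $w\le CM^4\ell^2L\le KL$.
\end{proof}

The vote must find each cluster, and it must accept nothing else.

\begin{proposition}[Vote]\label{prop:vote}
\begin{enumerate}
\item[(a)] If $|\Cc_i\setminus W|\le5\gamma L$ and $|W|\le KL$, then with probability at least $\frac12(2K)^{-t}$, Vote$(W)$ accepts a set $Q$ with $|Q\triangle\Cc_i|\le7\gamma L$.
\item[(b)] Every set $Q$ that passes the acceptance test has $|Q\setminus\Cc_i|\le0.101L$ for some $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) All draws lie in $\Cc_i$ with probability at least $(2K)^{-t}$. Condition on this, so that they are independent and uniform in $W\cap\Cc_i$, a set of size at least $0.98L$. Let $k\in W\setminus B_i$. By Lemma~\ref{lem:graph}(b), one draw misreports whether $k\in\Cc_i$ with probability at most $1/16$. The majority then errs with probability at most $2^t16^{-t/2}\le\gamma/(2K)$. By Markov's inequality, with probability at least $1/2$ it errs on at most $\gamma L$ such $k$.

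In that case $|Q\triangle\Cc_i|\le5\gamma L+\gamma L+|B_i|\le7\gamma L$, so $Q$ has the required size. An ordered non-adjacent pair in $Q$ has a member outside $\Cc_i$, or has its first member in $B_i$, or is counted in Lemma~\ref{lem:graph}(b). There are at most $1.1L\cdot(14+1+2)\gamma L\le20\gamma L^2$ such pairs, so $Q$ is accepted.

(b) Take the sets $T_l,S_l'$ that Lemma~\ref{lem:uniform} gives for $Q$. Let $d_i'$ and $d_i''$ count the $l\in Q$ with $i\in S_l'$ and with $i\in T_l$, respectively. By~\eqref{eq:coll} and~\eqref{eq:basic}, $\sum_i(d_i')^2\le Cc_0L^2/\ell$. Also $\sum_i(d_i'')^2\le1.01L\cdot20|Q|\ell$. By Cauchy--Schwarz, the number of $(j,l)\in Q^2$ with $S_j'\cap S_l\ne\emptyset$ is at most
\[
\sum_id_i'(d_i'+d_i'')\le C\sqrt{c_0}\,L^2 .
\]
A pair $(j,l)\in Q^2$ with $T_j\cap S_l=\emptyset$ is of this kind, or distorted, or non-adjacent. So there are at most $C\sqrt{c_0}L^2+2s|Q|+20\gamma L^2\le21\gamma L^2$ of them.

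Call $j\in Q$ \emph{typical} if $|T_j|\le200\ell$ and $T_j$ meets $S_l$ for all but at most $L/20$ samples $l\in Q$. At least $0.9|Q|-420\gamma L\ge0.39L$ samples are typical. Fix a typical $j$. By Lemma~\ref{lem:clusters}(c) for $T_j$, some typical $k$ has $|S_k\cap T_j|\le1$.

Now apply Lemma~\ref{lem:clusters}(c) to $T_j\cup T_k$. For all but $L/10+\gamma L$ samples $l\in Q$, the set $S_l$ meets both $T_j$ and $T_k$ and has only one element in their union. That element lies in $T_j\cap T_k$, a set of size at most one. So it is the same element $i$ for all these $l$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

We need one more estimate, for the last step of the algorithm. Put $\delta=\sqrt{s\ell/L}=\sqrt{r\ell/n}$.

\begin{proposition}[Accuracy]\label{prop:est}
Suppose $\widehat\Cc\triangle\Cc_i\subseteq B_i$, and let $\zeta_i=\sum_{l\in\Cc_i}\sign(x_{il})\breve y_l$. Then, up to sign, step~5 outputs a vector within distance $C(M\delta+\|\zeta_i\|/L)$ of $a_i$.
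\end{proposition}

\begin{proof}
By~\eqref{eq:op}, $\|Y_{B_i}\|\le CM\sqrt{s\ell}$. Write $Y_{\widehat\Cc}=a_ix^\top+\Delta$, where $x$ is row $i$ of $X_{\widehat\Cc}$. Then $\|x\|^2\ge L/2$, and Lemma~\ref{lem:clusters}(d) gives
\[
\|\Delta\|\le\|\breve Y\|+\|Y_{B_i}\|\le CM(\eta+\delta)\sqrt L .
\]
The second singular value of $Y_{\widehat\Cc}$ is at most $\|\Delta\|$. Projecting orthogonally to $u$ therefore gives $\|a_i-uu^\top a_i\|\,\|x\|\le2\|\Delta\|$. After choosing the sign of $u$ we have $\|u-a_i\|\le CM(\eta+\delta)\le1$.

Let $F$ be the set of $l\in\Cc_i$ with $\sign\ip u{y_l}\ne\sign x_{il}$. For $l\in F$ we have $|\ip u{\breve y_l}|\ge1/2$, because $\ip u{a_i}\ge1/2$. Also $|\ip{a_i}{\breve y_l}|\le M\eta\le1/4$. Thus $|\ip{u-a_i}{\breve y_l}|\ge1/4$. By~\eqref{eq:op} and~\eqref{eq:small}, $\|\breve Y_F\|^2\le\min\{CM^2\ell(s+|F|),L\}$. Hence
\[
|F|/16\le CM^2(\eta^2+\delta^2)\|\breve Y_F\|^2\le CM^4\eta^2\ell(s+|F|)+CM^2\delta^2L ,
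\]
which gives $|F|\le CM^2\delta^2L$.

Let $p^*=\sum_{l\in\Cc_i}\sign(x_{il})y_l$. The difference $p-p^*$ is a combination of the $y_l$, $l\in B_i\cup F$, with coefficients of magnitude at most $2$. Using $M^2\delta\le1$, we get
\[
\|p-p^*\|\le2\sqrt{|B_i|}\,\|Y_{B_i}\|+2M|F|+2\sqrt{|F|}\,\|\breve Y\|\le CM\delta L .
\]
Finally, $p^*=(\sum_l|x_{il}|)a_i+\zeta_i$ and $\sum_l|x_{il}|\ge0.99L$. Normalizing $p$ gives the claim.
\end{proof}

\begin{proof}[Proof of parts (i) and (ii)]
Suppose $G$ has been constructed correctly, and fix $i$. With probability at least $1-n^{-10}$, one of the first $\lceil\gamma L\rceil$ members of $\Cc_i\setminus B_i$ in the ordering is an anchor $j$. At most $2\gamma L$ members of $\Cc_i$ precede $j$, and at most $2\gamma L$ are non-adjacent to it. So Proposition~\ref{prop:filter} applies to $U_j$. By Proposition~\ref{prop:vote}(a) and the choice of $N$, a set $Q$ with $|Q\triangle\Cc_i|\le7\gamma L$ is accepted with probability at least $1-n^{-10}$. Take a union bound over $i$.

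By Proposition~\ref{prop:vote}(b), each accepted set is associated with an element. Two accepted sets associated with the same element share at least $2(0.799L)-1.01L=0.588L$ samples. Two associated with different elements share at most $0.204L$, by Lemma~\ref{lem:graph}(c). In particular the element is unique, and step~4 keeps exactly one set for each element.

Let $Q$ be the set kept for $i$, and let $k\notin B_i$. Adjacency to $k$ misreports whether $k\in\Cc_i$ for at most $0.103L<|Q|/2$ members of $Q$. Therefore $\widehat\Cc\triangle\Cc_i\subseteq B_i$, and Proposition~\ref{prop:est} applies.

For arbitrary values, $\|\zeta_i\|\le\sqrt{|\Cc_i|}\,\|\breve Y\|\le CM(\eta+\delta)L$. This proves (i). Under the hypothesis of (ii), the terms of $\zeta_i$ are independent and centered given the supports, and have norm at most $M\sqrt{2s}$. So $\E\|\zeta_i\|\le CM\sqrt{sL}$. The bounded differences inequality gives $\|\zeta_i\|\le CM\sqrt{sL\ell}=CM\delta L$ with probability at least $1-n^{-10}$. This proves (ii).
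\end{proof}

\begin{proof}[Proof of part (iii)]
Every step takes polynomial time, since $N=n^{o(1)}$. Under (B1) we have $L=sr^{o(1)}$. Below, $\lesssim$ hides factors $r^{o(1)}$. We store $G$ as sorted adjacency lists.

\emph{Steps 2 and 3.} By Lemma~\ref{lem:graph}(a), the degrees sum to at most $3sLn$, so step~2 costs $\lesssim rs^2$. With probability at least $1-n^{-10}$ there are $\lesssim r/s$ anchors. For each anchor, $|U_j|\lesssim s^2$, and the filter can be run on the Gram matrix of $Y_{U_j}$ at total cost $\lesssim s^4d+s^6\lesssim s^4d$. It produces at most $|U_j|$ sets, and each vote costs $\lesssim s^2$. So step~3 costs $\lesssim rs^3d$.

\emph{Step 4.} An anchor is adjacent to every member of the sets it produces. If one of these is accepted and associated with $i$, the anchor lies in $\Cc_i\cup B_i$ by Lemma~\ref{lem:graph}(b). Thus at most $2L\cdot3sL\cdot N\lesssim s^3$ accepted sets are associated with $i$.

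For each sample, maintain the list of kept sets that contain it. Given $Q$, ignore its $\lceil0.101L\rceil$ members with the longest lists and scan the other lists. This finds all overlaps up to an error of $0.102L$, which is enough to distinguish $0.588L$ from $0.204L$. If $Q$ is associated with $i$, the scanned lists have total length at most $\Lambda_i$, the final total length of the lists of the members of $\Cc_i$. Each sample lies in $s$ clusters, so $\sum_i\Lambda_i\le1.1srL$. Step~4 therefore costs $\lesssim rs^5\le rs^3d$.

\emph{Step 5.} Each member of $\widehat\Cc$ is adjacent to one of the $\lceil|Q|/2\rceil$ members of $Q$ of lowest degree. These have total degree at most $\sum_{k\in\Cc_i}\deg(k)$, and the sum of this over $i$ is at most $3s^2Ln$. Testing each such neighbor against $Q$ costs $\lesssim rs^4$ in all. The singular vectors and signed sums cost $\lesssim rs^2d$.

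Steps 2--5 thus cost $\lesssim rs^3d$. Constructing $G$ directly costs $\lesssim r^2d$, which gives the first bound.

\emph{Correctness of Procedure~\ref{proc:graph}.} The choice of $q$ gives $\tau_0\le\tau\le1/8$. Since $\|y_l\|^2\le2M^2s$, the Johnson--Lindenstrauss lemma shows that, with probability at least $1-n^{-10}$, $\Pi$ changes no inner product between samples by more than $\tau$. We have
\[
H_{I,I'}=\sum_{j\in I,\,k\in I'}\sigma_j\sigma_k'\ip{\bar y_j}{\bar y_k}^q .
\]
Suppose $I\times I'$ contains an edge $(j,k)$. The average of $\sigma_j\sigma'_kH_{I,I'}$ over these two signs is $\ip{\bar y_j}{\bar y_k}^q$, of magnitude at least $4^{-q}$. So $|H_{I,I'}|\ge4^{-q}$ with probability at least $1/4$. Suppose instead that $|\ip{y_j}{y_k}|\le\tau_0$ throughout $I\times I'$. Then $\E H_{I,I'}^2\le g^2(2\tau)^{2q}=4^{-2q}/100$, so the same event has probability at most $1/100$.

By Hoeffding's inequality, with probability at least $1-n^{-10}$, all block pairs of the first kind are flagged and none of the second kind is. The procedure then returns $G$. By Lemma~\ref{lem:graph}(a), it flags at most $3sLn$ block pairs.

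\emph{Cost of Procedure~\ref{proc:graph}.} Let $s\le d^{\theta/2}$ and $g\le r$. Then $8\tau_0\le d^{-(1-\theta)/2+o(1)}$, so $q=O(1)$. The definition of $q$ also gives $s^{2(q-1)}\lesssim g^{2\theta/(1-\theta)}$. The tensors therefore have dimension
\[
D=(d')^q\lesssim s^{2q}g^2\lesssim s^2g^{2/(1-\theta)} .
\]
Since $d'\lesssim s^2g^2$, the projection and the exact tests together cost $\lesssim rg^2s^2d$. The block sums cost $\lesssim rD$. What remains is $O(\ell)$ products of an $\lceil n/g\rceil\times D$ matrix with a $D\times\lceil n/g\rceil$ matrix.

We use two bounds from~\cite{VXXZ}. An $a\times a^{0.32}$ matrix can be multiplied by an $a^{0.32}\times a$ matrix in $a^{2+o(1)}$ operations. Two $a\times a$ matrices can be multiplied in $O(a^{2.372})$ operations.

Take $g=\lceil r^{1-\psi/2}\rceil$. By the definition of $\psi$, $D\lesssim s^2(r/g)^{0.32}$. Splitting the inner dimension, the products cost $\lesssim s^2(r/g)^2\le r^\psi s^2$, and this bound also covers $rD$. Moreover $rg^2s^2d\lesssim r^{3-\psi}s^2d$. This proves the second bound.

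If $s=d^{o(1)}$, take $g=\lceil r^{0.308}\rceil$, so that $D\lesssim r^{0.616}$. Cutting the matrices into squares of side about $r^{0.616}$, the products cost $\lesssim(r/g)^2r^{0.616\cdot0.372}\le r^{1.614}$. All other costs are $\lesssim r^{1.616}d$. This proves the third bound.

The failure probabilities in the whole proof add up to less than $n^{-3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\bar a_1,\dots,\bar a_r$ be the given dictionary, and let $e_d$ be the last coordinate vector. Put $v=(s-1,1,\dots,1)\in\R^r$ and $\rho=\min\{1/\sqrt d,\ 1/(\sqrt2(s-1))\}$. Define the unit vectors
\[
a_i^\pm=\sqrt{1-\rho^2v_i^2}\;\bar a_i\pm\rho v_ie_d .
\]
Any two of them with different indices have inner product at most $\mu_0/\sqrt d+\rho^2(s-1)\le(\mu_0+1)/\sqrt d$ in magnitude. Also
\[
\|A^\pm\|^2\le\mu_1^2r/d+\rho^2\|v\|^2\le(\mu_1^2+2)r/d\le(\mu_1+1)^2r/d .
\]

Every $s$-set supports a sign vector orthogonal to $v$. If the set contains $1$, put $+1$ there and $-1$ on its other members. Otherwise use equally many signs of each kind. Draw a uniform support, and let $x$ be uniform among these sign vectors. This law is symmetric, and $(A^+-A^-)x=2\rho\ip vx e_d=0$.

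Finally, $\|a_1^+-a_1^-\|=2\rho(s-1)\ge\min\{1,s/\sqrt d\}$ and $\|a_1^++a_1^-\|\ge\sqrt2$. For $i\ne1$, the bound on inner products gives $\|a_1^+\pm a_i^-\|\ge1$. This bounds $\dist(A^+,A^-)$ from below. The statement about estimators follows from the triangle inequality, as the two dictionaries generate identical data.\qed

\subsection{Analysis of post-processing step}

To prove Corollary~\ref{cor:exact}, match the columns and signs of $\widehat A$ to those of $A$. By (A2), \eqref{eq:gersh} and Theorem~\ref{thm:main}(i),
\[
|\ip{\widehat a_i}{y_l}-x_{il}|\le\eta+C(\eta+\delta)\sqrt{2s}\le C\sqrt c<1/2 .
\]
Rounding therefore returns $X$. When $X$ has rank $r$, the equation $Y=AX$ determines $A$ by the stated formula.\qed

\section{Discussion and Conclusion}

Random supports alone are enough to learn an incoherent overcomplete dictionary from $O(r\log r)$ samples. Once the correlation graph is known, the remaining work is almost linear in $r$. Any faster method for listing correlated pairs will therefore speed up the whole algorithm.

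The result has several limitations. The exponent $\psi$ tends to $2$ as $s$ approaches $\sqrt d$. The subquadratic bounds rest on fast matrix multiplication, and our constants are far from practical. For arbitrary values, a factor $\log n$ separates our sparsity range from the limit in Theorem~\ref{thm:lower}, and our error matches that lower bound only once $n\gtrsim rd\log n/s^2$. We have also not treated noisy observations.

\appendix

\section{Proofs for clustering analysis}

\subsection{Auxiliary Results}

We use the following known inequalities.
\begin{enumerate}
\item[(T1)] \emph{Two-point inequality}~\cite[Theorem~3.1.1]{Tal}. Let $\xi$ be a random vector with independent, finitely valued coordinates, and let $\Pr(\xi\in\mathcal A)\ge1/2$. With probability at least $1-4\cdot2^{-\lambda}$ there are $\xi',\xi''\in\mathcal A$ such that $\xi_p\in\{\xi_p',\xi_p''\}$ for all but at most $\lambda$ coordinates $p$.
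\item[(T2)] \emph{Matrix Chernoff}~\cite[Theorem~5.1.1]{Tro}. Independent positive semidefinite $k\times k$ matrices $H_l$ of norm at most $R$ satisfy $\E\|\sum H_l\|\le(e-1)\|\sum\E H_l\|+R\log k$.
\item[(T3)] \emph{Hypercontractivity}~\cite[Chapter~9]{OD}. For independent uniform sign vectors $\varepsilon,\varepsilon'$, a matrix $H$ and $p\ge2$, we have $(\E|\varepsilon^\top H\varepsilon'|^p)^{1/p}\le(p-1)\|H\|_F$.
\item[(T4)] \emph{Binomial tail.} A binomial variable is at least $a$ with probability at most $2^{-a}$, provided $a$ is at least six times its mean.
\end{enumerate}
The next lemma is the usual symmetrization and contraction argument~\cite{LT}, with an offset as in~\cite{MZ}.

\begin{lemma}\label{lem:compare}
Let $\xi_p$ be finitely many independent, finitely valued variables, and let $\varepsilon_p$ be independent uniform signs, independent of them. For uniformly bounded functions $f_{\chi,p}$ and bounded numbers $b_\chi$,
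\[
\E\sup_\chi\Big[\sum_p\big(|f_{\chi,p}(\xi_p)|-\E|f_{\chi,p}(\xi_p)|\big)-2b_\chi\Big]\le2\,\E\sup_\chi\Big[\sum_p\varepsilon_pf_{\chi,p}(\xi_p)-b_\chi\Big].
\]
\end{lemma}

\begin{proof}
Introduce an independent copy of $\xi$ and swap coordinates at random. This bounds the left side by $2\E\sup_\chi[\sum_p\varepsilon_p|f_{\chi,p}(\xi_p)|-b_\chi]$. The absolute values can be removed one coordinate at a time, because for bounded $h,f$,
\[
\E\sup_\chi(h_\chi+\varepsilon|f_\chi|)\le\tfrac12\sup_{\chi,\chi'}\big(h_\chi+h_{\chi'}+|f_\chi-f_{\chi'}|\big)=\E\sup_\chi(h_\chi+\varepsilon f_\chi).\qedhere
\]
\end{proof}

\paragraph{Independent slots:}
We generate $S_l$ as follows. Split $[r]$ uniformly at random into $s$ parts whose sizes differ by at most one, and draw one uniform element from each part. By symmetry $S_l$ is a uniform $s$-set. We call the draws \emph{slots}, and we condition on the partitions whenever we use them. The slots are then independent, and $\Pr(i\in S_l)\le2s/r$ for each $i$. By~\eqref{eq:basic}, for fixed $f\in\R^r$ and $v\in\R^d$,
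\begin{equation}\label{eq:mean}
\E\|f_{S_l}\|_1\le\frac{2s}r\|f\|_1,\qquad \E\|A_{S_l}^\top v\|_1\le2\eta\|v\| .
\end{equation}
From now on $\varepsilon_l\in\R^r$ denotes a vector with independent uniform signs on $S_l$ and zeros elsewhere.

\begin{lemma}[A fixed set of samples]\label{lem:fixed}
Fix $\lambda>0$ and a set $W$ of $w\ge1$ samples. Put $b_w=\min\{s\ell+w\eta^2/s,\ s+w\eta\}$. With probability at least $1-4\cdot2^{-\lambda}$ there are $T_l\subseteq S_l$, with $\sum_{l\in W}|T_l|\le\lambda$, such that the sets $S_l'=S_l\setminus T_l$ satisfy~\eqref{eq:coll} and
\begin{equation}\label{eq:nuc}
\sum_{l\in W}\|A_{S_l'}^\top v_l\|_1\le4\eta\sum_{l\in W}\|v_l\|+32\sqrt{b_w}\,\|V\|_*
\end{equation}
for every matrix $V$ with columns $v_l$, $l\in W$. On this event, every filling $Z$ and every orthogonal projection $P$ of rank $k$ satisfy
\begin{equation}\label{eq:fixedproj}
\|PAZ_W\|_F^2\le C(\eta^2w+kb_w+\lambda).
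\end{equation}
\end{lemma}

\begin{proof}
Let $\widetilde Y$ have the columns $\tilde y_l=A\varepsilon_l$, $l\in W$. They are independent, $\|\tilde y_l\|^2\le2s$, and $\|\E\tilde y_l\tilde y_l^\top\|\le2s\|A\|^2/r\le2\eta^2/s$. They lie in a fixed space of dimension at most $r\le n$. So (T2) gives $\E\|\widetilde Y\|^2\le4w\eta^2/s+2s\ell$.

Also $\E\ip{\tilde y_j}{\tilde y_l}^2\le4\eta^2$ for $j\ne l$. Bounding the off-diagonal part of the Gram matrix by its Frobenius norm gives $\E\|\widetilde Y\|^2\le2s+2w\eta$. Together these show $\E\|\widetilde Y\|\le2\sqrt{b_w}$.

Define the non-negative variables
\[
R_1=\sup_{\|V\|_*\le1}\sum_{l\in W}\big(\|A_{S_l}^\top v_l\|_1-2\eta\|v_l\|\big),\qquad R_2=\sum_{j,l\in W}|S_j\cap S_l| .
\]
By~\eqref{eq:mean} and Lemma~\ref{lem:compare}, $\E R_1\le2\E\|\widetilde Y\|\le4\sqrt{b_w}$. Also $\E R_2\le sw+2\eta^2w^2$. Let $\mathcal A$ be the set of slot configurations on which both variables are at most four times these bounds. It has probability at least $1/2$.

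Apply (T1), and let $T_l$ hold the slots of sample $l$ that agree with neither of the two configurations. The left side of~\eqref{eq:nuc} is at most the sum of the corresponding quantities for the two configurations, which proves~\eqref{eq:nuc}. The left side of~\eqref{eq:coll} is the sum of the squared multiplicities of the elements. Each multiplicity is at most the sum of those in the two configurations, which proves~\eqref{eq:coll}.

For the last claim, write $Z_W=Z'+Z''$ according to the sets $S_l'$ and $T_l$. Take $V=PAZ'$, which has rank at most $k$. Then~\eqref{eq:nuc} gives
\[
\|V\|_F^2=\ip V{AZ'}\le\big(4\eta\sqrt w+32\sqrt{kb_w}\big)\|V\|_F .
\]
By~\eqref{eq:gersh}, $\|AZ''\|_F^2\le2\lambda$. This proves~\eqref{eq:fixedproj}.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:uniform} and~\ref{lem:clusters}}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Apply Lemma~\ref{lem:fixed} to each $W$ with $\lambda=20w\ell$. For any choice of the partitions, the total failure probability is at most $\sum_{w\ge1}4n^w2^{-20w\ell}\le n^{-10}$. Taking every column of $V$ equal to $v$ in~\eqref{eq:nuc} gives~\eqref{eq:l1}. Inequality~\eqref{eq:fixedproj} gives~\eqref{eq:proj}, and the case $k=1$ gives~\eqref{eq:op}.
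\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clusters}]
Part (a) is the Chernoff bound, since $L\ge\ell/c_0$.

A uniform $s$-set contains two given elements with probability at most $s^2/r^2$. Given $S_k$, the count in (b) is therefore binomial with mean at most $ns^3/r^2\le\eta^2L$. Given $S_j$, $S_k$ and $T$, the count in (c) over $l\ne j,k$ is binomial with mean at most $n(400\ell s/r)^2\le(400\eta\ell)^2L$. Both means are at most $\gamma L/12$. By (T4), each count is below $\gamma L/2$ except with probability $2^{-\gamma L/2}$. There are at most $nr+n^24^s$ counts and $L\ge s\ell/c_0$, so a union bound proves (b) and (c).

Part (d) is trivial for $s=1$. Otherwise condition on $\Cc_i$, of size as in (a). The sets $S_l\setminus\{i\}$, $l\in\Cc_i$, are independent uniform $(s-1)$-subsets of $[r]\setminus\{i\}$. Each can be generated from $s-1$ independent slots with inclusion probabilities at most $2(s-1)/(r-1)\le2s/r$. The proof of Lemma~\ref{lem:fixed} thus applies to them unchanged. Use~\eqref{eq:fixedproj} with $k=1$ and $\lambda=20\ell$, and take a union bound over $i$.
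\end{proof}

\subsection{Proof of Proposition~\ref{prop:sparse}}

Let $\Gamma$ be $A^\top A$ minus the identity, so that $\ip{y_j}{y_k}-\ip{x_j}{x_k}=x_j^\top\Gamma x_k$. The entries of $\Gamma$ have magnitude at most $\eta/s$.

Fix a partition $[n]=J\cup J'$. For $\sigma\in\{0,\pm1\}^{J\times J'}$, let $e(\sigma)$ be the number of its non-zero entries, and let $\nu(\sigma)$ be the total number of its non-zero rows and columns. In what follows $\sigma$ ranges over the matrices with $e(\sigma)\ge s\nu(\sigma)/2$, including zero, and $Z$ ranges over fillings. Let $\kappa=C_2\eta\ell$ for a large absolute constant $C_2$, and define
\begin{align*}
\Phi_0&=\sup_{\sigma,Z}\Big[\sum_{j,k}\sigma_{jk}\,z_j^\top\Gamma z_k-7\kappa e(\sigma)\Big],\\
\Phi_1&=\sup_{\sigma,Z}\Big[\sum_{j,k}\sigma_{jk}\,z_j^\top\Gamma\varepsilon_k-3\kappa e(\sigma)\Big],\\
\Phi_2&=\sup_{\sigma}\Big[\sum_{j,k}\sigma_{jk}\,\varepsilon_j^\top\Gamma\varepsilon_k-\kappa e(\sigma)\Big].
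\end{align*}
Each summand has magnitude at most $s\eta$, so all three variables lie in $[0,n^3\eta]$. Let $\mathcal E_J$ be the event that~\eqref{eq:op} holds for all $W\subseteq J$ and all fillings. It depends only on the slots in $J$, and it fails with probability at most $n^{-10}$. Define $\mathcal E_{J'}$ in the same way.

\emph{Replacing the values in $J'$.} Condition on slots in $J$ for which $\mathcal E_J$ holds. Given $\sigma$ and $Z_J$, put $f_k=\Gamma\sum_j\sigma_{jk}z_j$, and let $e_k$ count the non-zero entries in column $k$ of $\sigma$. The supremum of $\sum_k\ip{f_k}{z_k}$ over $Z_{J'}$ is $\sum_k\|(f_k)_{S_k}\|_1$. By~\eqref{eq:mean} and~\eqref{eq:op},
\[
\E\|(f_k)_{S_k}\|_1\le2\eta\Big\|A\sum_j\sigma_{jk}z_j\Big\|+\frac{2s^2e_k}r\le C\eta\sqrt\ell\,\big(\sqrt{se_k}+e_k\big).
\]
Now $\sum_k\sqrt{se_k}\le\sqrt{s\nu(\sigma)e(\sigma)}\le\sqrt2\,e(\sigma)$. So these expectations sum to at most $\kappa e(\sigma)$. Apply Lemma~\ref{lem:compare} to the slots in $J'$, with index $\chi=(\sigma,Z_J)$ and offset $b_\chi=3\kappa e(\sigma)$. It bounds the conditional expectation of $\Phi_0$ by twice that of $\Phi_1$. Allowing for the failure of $\mathcal E_J$, we obtain
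\[
\E\Phi_0\le2\E\Phi_1+n^{-7}\eta .
\]

\emph{Replacing the values in $J$.} Next condition on the slots and signs in $J'$, and suppose $\mathcal E_{J'}$ holds. The vectors $\varepsilon_k$ are columns of a filling, so the same calculation applies to $f_j=\Gamma\sum_k\sigma_{jk}\varepsilon_k$. Lemma~\ref{lem:compare}, with index $\sigma$ and offset $\kappa e(\sigma)$, gives
\[
\E\Phi_1\le2\E\Phi_2+n^{-7}\eta .
\]

\emph{Random signs.} Every $s\times s$ submatrix of $\Gamma$ has Frobenius norm at most $\eta$. By (T3) with $p=12\ell$ and Markov's inequality, $|\varepsilon_j^\top\Gamma\varepsilon_k|>\kappa$ has probability at most $n^{-12}$. Thus $\Phi_2=0$ except with probability $n^{-10}$, and $\E\Phi_2\le n^{-7}\eta$. Altogether $\E\Phi_0\le7n^{-7}\eta$. With probability at least $1-7n^{-7}$ we therefore have $\Phi_0\le\eta\le\kappa$, and so
\begin{equation}\label{eq:bip}
\sum_{j,k}\sigma_{jk}\,z_j^\top\Gamma z_k\le8\kappa\,e(\sigma)\qquad\text{for all admissible }\sigma\text{ and }Z .
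\end{equation}

\emph{Conclusion.} Label the samples by distinct vectors in $\mathbb F_2^{\lceil\log_2n\rceil}$. The linear functionals give fewer than $2n$ partitions, and each pair of samples is separated by exactly half of them. With probability at least $1-n^{-5}$, \eqref{eq:bip} holds for all these partitions.

Set $C_1=8C_2$, so that $\tau_0=8M^2\kappa$. Suppose that, for some values, a set $U$ contains more than $s|U|$ distorted pairs. One of the partitions separates more than $s|U|/2$ of them. Put $\sigma_{jk}=\sign(x_j^\top\Gamma x_k)$ on these pairs and $\sigma_{jk}=0$ elsewhere. Then $\sigma$ is admissible, because $\nu(\sigma)\le|U|$. With $Z=X/M$, the left side of~\eqref{eq:bip} exceeds $8\kappa e(\sigma)$, a contradiction.\qed

\begin{thebibliography}{99}\small
\bibitem{AAJN} A.~Agarwal, A.~Anandkumar, P.~Jain and P.~Netrapalli. Learning sparsely used overcomplete dictionaries via alternating minimization. \emph{SIAM J. Optim.} 26, 2016.
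\bibitem{AAN} A.~Agarwal, A.~Anandkumar and P.~Netrapalli. A clustering approach to learn sparsely-used overcomplete dictionaries. arXiv:1309.1952.
\bibitem{AGMM} S.~Arora, R.~Ge, T.~Ma and A.~Moitra. Simple, efficient, and neural algorithms for sparse coding. \emph{COLT}, 2015. arXiv:1503.00778.
\bibitem{AGM} S.~Arora, R.~Ge and A.~Moitra. New algorithms for learning incoherent and overcomplete dictionaries. \emph{COLT}, 2014. arXiv:1308.6273.
\bibitem{AGSS} S.~Arora, R.~Ge, S.~Sachdeva and G.~Schoenebeck. Finding overlapping communities in social networks: toward a rigorous approach. \emph{EC}, 2012.
\bibitem{AV} P.~Awasthi and A.~Vijayaraghavan. Towards learning sparsely used dictionaries with arbitrary supports. \emph{FOCS}, 2018. arXiv:1804.08603.
\bibitem{BBBCT} M.-F.~Balcan, C.~Borgs, M.~Braverman, J.~Chayes and S.-H.~Teng. Finding endogenously formed communities. \emph{SODA}, 2013.
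\bibitem{BKS} B.~Barak, J.~Kelner and D.~Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. \emph{STOC}, 2015.
\bibitem{BT} A.~Bhaskara and W.~M.~Tai. Approximate guarantees for dictionary learning. \emph{COLT}, 2019.
\bibitem{IAR} A.~Christie, M.~Moscoso, A.~Novikov, G.~Papanicolaou and C.~Tsogka. Iterative atom refinement: a monotonicity principle for dictionary learning. arXiv:2609.23812.
\bibitem{DKKLT} I.~Diakonikolas, D.~Kane, D.~Kongsgaard, J.~Li and K.~Tian. List-decodable mean estimation in nearly-PCA time. arXiv:2011.09973.
\bibitem{ELS} D.~Eppstein, M.~L\"offler and D.~Strash. Listing all maximal cliques in sparse graphs in near-optimal time. \emph{ISAAC}, 2010.
\bibitem{KKK} M.~Karppa, P.~Kaski and J.~Kohonen. A faster subquadratic algorithm for finding outlier correlations. \emph{ACM Trans. Algorithms} 14, 2018.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
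\bibitem{MSS} T.~Ma, J.~Shi and D.~Steurer. Polynomial-time tensor decompositions with sum-of-squares. \emph{FOCS}, 2016.
\bibitem{MZ} R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.} 4, 2003.
\bibitem{NW} A.~Novikov and S.~White. Dictionary learning for the almost-linear sparsity regime. arXiv:2210.10855.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Tal} M.~Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81:73--205, 1995.
\bibitem{Tro} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem{Val} G.~Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J. ACM} 62, 2015.
\bibitem{VXXZ} V.~Vassilevska Williams, Y.~Xu, Z.~Xu and R.~Zhou. New bounds for matrix multiplication: from alpha to omega. \emph{SODA}, 2024.
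\end{thebibliography}

\end{document}
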